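\documentclass[oneside,a4paper,reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newcommand{\N}{\mathrm{N}}

\begin{document}

\title{Short Proofs for Condorcet Domains: the Intersection with the Dual,
and Maximum Domains of Degree Four and Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akello-Egwel, Leedham-Green, Litterick, Markstr\"om and Riis proved that the
intersection of a maximal Condorcet domain with its dual, if non-empty, has size
a power of two, and that it is a Boolean sublattice of the weak Bruhat order when
the domain contains the natural order and its reverse. We prove this theorem, for
every number of alternatives, directly from the definitions and without lattice
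theory.

The same authors showed by computer that Fishburn's alternating scheme gives all
maximum Condorcet domains on $n=4,\ldots,7$ alternatives. We give a short proof by
hand for $n=4$ and $n=5$. We do not obtain a new proof for $n=6$ or $n=7$.
\end{abstract}

\section{Introduction}
Condorcet observed that three voters with consistent rankings of three candidates
can produce a cyclic majority. A set of rankings from which no such cycle can be
produced is called a \emph{Condorcet domain}. Through the work of Ward \cite{Ward}
and Sen \cite{Sen} these domains have a local description: in each triple of
candidates, one candidate is barred from one of the three positions.

One line of research asks how large such a domain can be. Fishburn \cite{F97}
proved that his alternating scheme gives the largest domains on four and five
alternatives, and conjectured the same for six and seven. He later published a long
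argument for six, with some details omitted \cite{F02}, and Galambos and Reiner
\cite{GR} reported a verification for seven. For eight alternatives the scheme is
no longer optimal \cite{LMR}.

A second line concerns structure. Danilov and Koshevoy \cite{DK} showed that a
maximal domain containing the natural order and its reverse is a distributive
sublattice of the weak Bruhat order. They also studied the symmetric domains, those
closed under reversal, a subject continued by Karpov and Slinko \cite{KS}. Puppe and
Slinko \cite{PS} related Condorcet domains to median graphs, and Gao and Peng
\cite{GP} have recently described them by preorders on root systems.

Akello-Egwel, Leedham-Green, Litterick, Markstr\"om and Riis \cite{ALLMR}
enumerated the maximal domains on at most seven alternatives. Their paper states two
theorems, one in each line. The first, read off from the enumeration, says that the
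alternating scheme gives all maximum domains for $4\le n\le 7$. The second holds for
all $n$ and describes the intersection of a maximal domain with its dual. Its proof
starts from the theorem of Danilov and Koshevoy, shows that the intersection is a
complemented sublattice, and then applies the structure theorem for finite
complemented distributive lattices.

In this paper we prove the second theorem in full with none of these steps. We show
that the intersection is the solution set of a system of equations, each saying that
certain pairwise comparisons agree, and both conclusions follow at once. For the
first theorem our result is only partial. We prove the cases $n=4,5$, including
uniqueness, by a counting argument which needs no list of domains. The cases
$n=6,7$, and the enumeration itself, are not reproved here.

\subsection{Outline of the paper}
Section \ref{defs} fixes notation. Section \ref{dual} contains the proof of the
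intersection theorem. Section \ref{max}, which is independent of Section \ref{dual},
treats the maximum domains on four and five alternatives.

\section{Background material and Definitions}\label{defs}
Let $X=\{1,\ldots,n\}$. We write a linear order on $X$ as a word, from first to
last. An order obeys the \emph{law} $x\N i$ on a triple containing $x$ if $x$ is not
in position $i$ when the order is restricted to that triple. A \emph{Condorcet
domain} (CD) of degree $n$ is a non-empty set of linear orders on $X$ such that on
each triple some law is obeyed by all its members. Given a CD we fix one such law for
each triple and call it \emph{the law} of that triple.

A CD is \emph{maximal} (an MCD) if no other CD on $X$ contains it, and
\emph{maximum} if no CD on $X$ is larger. Two CDs are \emph{isomorphic} if they differ
by a relabelling of $X$. The \emph{dual} $C^\circ$ of $C$ consists of the reverses of
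the orders in $C$.

\subsection{Sign vectors and the weak Bruhat order}
A \emph{sign vector}, or tournament, assigns values $s_{xy}=-s_{yx}\in\{1,-1\}$ to
all distinct $x,y\in X$. We identify a linear order with the sign vector in which
$s_{xy}=1$ when $x$ precedes $y$. A sign vector is transitive, and so is a linear
order, exactly when it has no \emph{cyclic triple}, meaning one with
$s_{xy}=s_{yz}=s_{zx}$.

Let $\alpha=12\cdots n$ and let $u$ be its reverse. The \emph{inversion set} of an
order is the set of pairs of alternatives on which it disagrees with $\alpha$. The
\emph{weak Bruhat order} compares linear orders by inclusion of inversion sets.

\subsection{The alternating scheme}
The domain $\mathcal A_n$ consists of all orders which, on each triple $a<b<c$, obey
$b\N1$ for even $b$ and $b\N3$ for odd $b$. The domains given by the
\emph{alternating scheme} are $\mathcal A_n$ and $\mathcal A_n^\circ$. Counting by
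the first alternative gives the known values $|\mathcal A_4|=3+4+2=9$ and
$|\mathcal A_5|=6+8+6=20$, see \cite{F97}.

\section{The intersection of an MCD and its dual}\label{dual}
The following is the theorem in Section 4.4 of \cite{ALLMR}. There $C$ is normalised
to contain $\alpha$, and the assumption $I\neq\emptyset$ is tacit. It is needed, since
the tables of that paper include many domains with $I=\emptyset$.

\begin{theorem}\label{main}
Let $C$ be an MCD of any degree and let $I=C\cap C^\circ$. If $I$ is non-empty then
$|I|=2^k$ for some integer $k$. If $C$ contains $\alpha$ and $u$ then $I$ is a Boolean
sublattice of the weak Bruhat order.
\end{theorem}

\begin{proof}
By maximality $C$ contains every order which obeys its laws. So an order lies in $I$
exactly when both it and its reverse obey the law of every triple. On the triple
$\{x,y,z\}$ this says
\begin{equation}\label{eqs}
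\begin{aligned}
 &s_{xy}=s_{xz} &&\text{if the law is } x\N2,\\
 &s_{yx}=s_{yz}=s_{xz} &&\text{if the law is } x\N1 \text{ or } x\N3,
\end{aligned}
\end{equation}
since in the first case $x$ must be at an end, and in the second it must be in the
middle. A cyclic triple has $s_{xy}\ne s_{xz}$ and $s_{yx}\ne s_{yz}$, so every sign
vector satisfying these equations is a linear order. Hence $I$ is the set of
\emph{all} sign vectors satisfying \eqref{eqs}.

Form a graph whose vertices are the unordered pairs from $X$, joining two pairs when
they occur in the same equation, and let $k$ be its number of components. Fix
$\sigma\in I$ and change its signs on a set $T$ of pairs. The result satisfies
\eqref{eqs} if and only if each equation has all or none of its pairs in $T$, that is,
if and only if $T$ is a union of components. Thus $|I|=2^k$.

If $\alpha,u\in C$ we may take $\sigma=\alpha$, and then $T$ is the inversion set of the
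resulting order. The unions of components form a Boolean lattice under union and
intersection. Since the weak order is inclusion of inversion sets, these unions and
intersections are also the joins and meets in the weak order.
\end{proof}

The ingredients have precedents. That a law $x\N2$ identifies two comparisons, and
that the constraints given by the laws already force transitivity, are both part of
the framework of Gao and Peng \cite[Remark 3 and Lemma 2.15]{GP}. For symmetric MCDs
the power of two is implicit in \cite{DK}, as noted in \cite{ALLMR}. An analogous
description by unions of blocks, for symmetric families of tilings, appears in
\cite[Section 7]{DKK}. The saving here comes from imposing each law on an order and
its reverse from the start, which turns every law into an equation.

\section{The maximum CDs of degree 4 and 5}\label{max}
The next theorem is due to Fishburn \cite{F97}, and is the case $n\le5$ of
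\cite[Theorem 4.1]{ALLMR}.

\begin{theorem}\label{small}
For $n=4,5$ every maximum CD is isomorphic to $\mathcal A_n$ or $\mathcal A_n^\circ$.
In particular the maximum sizes are $9$ and $20$.
\end{theorem}

\subsection{Colours and cliques}
Fix a CD $D$, and regard each $s_{xy}$ as a function on $D$. Colour the edges of the
complete graph on $X$ so that two edges have the same colour exactly when their
functions are equal or are negatives of each other. An edge is \emph{constant} if its
function is. Two edges, or their colours, \emph{cross} if all four combinations of
their signs occur in $D$. These are the usual notions of splits and crossing for
median graphs, compare \cite{PS}, but we need no results from that theory.

A \emph{clique} is a set of pairwise crossing colours; the empty set and all
singletons are cliques. For $Y\subseteq X$ let $q(Y)$ be the number of cliques whose
colours all occur on edges within $Y$. Our first lemma is an instance of Pajor's form
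of the Sauer--Shelah lemma \cite{Pajor}, and we include the standard proof.
VC-dimension was used earlier by Raz \cite{Raz} to bound the size of CDs.

\begin{lemma}\label{pajor}
We have $|D|\le q(X)$, with strict inequality if some edge is constant.
\end{lemma}
\begin{proof}
Keeping one edge from each of the $h$ colours embeds $D$ in $\{1,-1\}^h$. A set
$A\subseteq\{1,-1\}^h$ \emph{shatters} a set of coordinates if it takes every sign
pattern on them. We claim that $A$ shatters at least $|A|$ sets. This is clear for
$|A|=1$. Otherwise split $A$ in two by a non-constant coordinate $i$. A set shattered
by either part omits $i$ and is shattered by $A$. If it is shattered by both parts,
its union with $\{i\}$ is also shattered by $A$. The claim follows by induction.
Finally, every set shattered by $D$ is a clique, and the colour of a constant edge
gives a clique which is not shattered.
\end{proof}

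A triangle is \emph{rainbow} if its edges have three different colours. We will use
the next lemma repeatedly without citing it.

\begin{lemma}
The law of a rainbow triangle has the form $x\N1$ or $x\N3$, and no two of its
colours cross.
\end{lemma}
\begin{proof}
The law $x\N2$ on $\{x,y,z\}$ gives $xy$ and $xz$ the same colour. If $xy$ and $yz$
cross, the restriction of $D$ contains $xyz$, $zyx$, an order with $y$ first and an
order with $y$ last. This excludes every law of type $\N1$ or $\N3$.
\end{proof}

\subsection{Degree 4}
A set of four alternatives has three pairs of disjoint edges. Call it \emph{rich} if
all its triangles are rainbow and at least two of these pairs cross.

\begin{lemma}\label{rich}
In a rich set $Y$ exactly two pairs of disjoint edges cross. There are distinct
$b,c\in Y$ such that the law of each triple in $Y$ is $b\N1$ or $c\N3$. If $bc$ is not
constant, each of these laws occurs twice.
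\end{lemma}
\begin{proof}
Let $e,f$ be disjoint crossing edges of $Y$, and take four orders in $D$ showing their
four sign combinations. Any other edge of $Y$ has the same sign in at least three of
these orders, since an even split would make it cross $e$ or $f$.

Consider the four sign vectors on $Y$ with these majority signs and with arbitrary
signs on $e$ and $f$. In any of them, any two signs on a triangle occur together in
one of our four orders, because $2+3>4$. There is therefore no cyclic triple, as
otherwise $D$ would contain $xyz$, $yzx$ and $zxy$ on some triple and obey no law
there. So these vectors are linear orders. They obey the laws, since a violation of
$x\N1$ or $x\N3$ involves only two signs.

As $e$ and $f$ can each be reversed alone, one of them occupies the first two
positions in all four vectors and the other the last two. Call them the \emph{top} and
the \emph{bottom}. In each triple, every member of the top is sometimes first and every
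member of the bottom is sometimes last. So a law $x\N1$ has $x$ in the bottom, and a
law $x\N3$ has $x$ in the top.

Now take two crossing pairs. We can name the alternatives so that the tops are $ca$
and $cd$, and the bottoms are $bd$ and $ba$. Then every law is $b\N1$ or $c\N3$, so
$abd$ has the law $b\N1$ and $acd$ has the law $c\N3$. The third pair $\{bc,ad\}$
cannot cross, for its top would contain $c$ and its bottom $b$.

Finally suppose that $b$ precedes $c$ in some order of $D$. If $abc$ and $bcd$ both had
the law $c\N3$ then $b$ would be first in $abd$. If both had the law $b\N1$ then $c$
would be last in $acd$. So these two laws differ.
\end{proof}

\begin{lemma}\label{four}
If $|Y|=4$ then $q(Y)\le9$, with equality only if $Y$ is rich and has six colours.
\end{lemma}
\begin{proof}
Let $Y=\{a,b,c,d\}$ have $h$ colours. If all its triangles are rainbow then only
disjoint edges cross, and Lemma \ref{rich} gives $q(Y)\le 1+h+2$, with equality only
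if $Y$ is rich.

Otherwise we may assume that $ab$ and $ac$ have the same colour, and we show that
$q(Y)\le8$. This is clear if $h\le3$. If $h=4$, two colours do not occur in $abc$.
They lie on a rainbow triangle through $d$, so $q(Y)\le4\cdot2$. If $h=5$, all three
triangles through $d$ are rainbow. The only possible crossings are then those of $bc$
with the colours of $ab$ and $ad$, so $q(Y)\le1+5+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small} for $n=4$]
Suppose $|D|\ge9$. By Lemmas \ref{pajor} and \ref{four}, $X$ is rich and no edge is
constant. By Lemma \ref{rich} we can name the alternatives so that $abc$ and $abd$ have
the law $b\N1$, while $acd$ and $bcd$ have the law $c\N3$. These are the laws of
$\mathcal A_4$, which has size $9$.
\end{proof}

\subsection{Degree 5}
Since $|\mathcal A_5|=20$, the next two propositions complete the proof of Theorem
\ref{small}.

\begin{proposition}
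Let $n=5$ and suppose that every triangle is rainbow. Then $|D|\le20$, with equality
only if $D$ is isomorphic to $\mathcal A_5$ or $\mathcal A_5^\circ$.
\end{proposition}
\begin{proof}
Call $v\in X$ \emph{good} if $X\setminus\{v\}$ is rich, and let $r$ be the number of
good vertices. Only disjoint edges cross, so cliques have at most two members. A set of
four alternatives contains two crossing pairs if it is rich and at most one otherwise.
Hence $q(X)\le 1+10+(5+r)$.

Define complementary graphs $G_1$ and $G_3$ on $X$ as follows. If the triple disjoint
from an edge has the law $x\N i$, put that edge in $G_i$ and label it $x$. No edge is
labelled by one of its own ends. By Lemma \ref{rich}, all edges of $G_i$ at a good
vertex have the same label.

One of two complementary graphs is connected. If $r=5$, all edges of that graph have
the same label, which is impossible since every vertex is an end of one of them. So
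$r\le4$ and $|D|\le20$.

Suppose $|D|=20$. Then $r=4$ and no edge is constant, so by Lemma \ref{rich} each good
vertex has degree two in both graphs. The fifth vertex $z$ therefore has even degree
in both. If this degree is two then $G_1$ is a $5$-cycle, whose edges all have the same
label, and we have the same contradiction. Passing to the dual if necessary, we may thus
assume that $z$ is isolated in $G_1$.

Now $G_1$ is a $4$-cycle, whose common label must be $z$, and $G_3$ consists of two
triangles meeting at $z$. Each triangle has a single label, lying outside it. Name the
alternatives so that $z=3$, the triangle $123$ has label $4$, and the triangle $345$
has label $2$. The ten laws are then those of $\mathcal A_5^\circ$, so
$D=\mathcal A_5^\circ$.
\end{proof}

For the remaining case, call a colour \emph{private} to $v$ if all its edges contain
$v$. Edges $va$ and $vb$ with different private colours lie on the rainbow triangle
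$vab$, an observation familiar from anti-Ramsey theory \cite{ESS}. So a clique contains
at most one colour private to $v$.

\begin{proposition}
If $n=5$ and some triangle is not rainbow then $|D|\le q(X)\le19$.
\end{proposition}
\begin{proof}
If some $v$ has at most one private colour then $q(X)\le2q(X\setminus\{v\})\le18$ by
Lemma \ref{four}. Two cases remain.

\medskip\noindent
\emph{Case 1: some $v$ has exactly two private colours.}
Let these be $\gamma$, on $va$, and $\delta$, on $vb$, and let
$Y=X\setminus\{v\}=\{a,b,x,y\}$. The \emph{weight} $w(K)$ of a clique $K$ in $Y$ is the
number of colours among $\gamma,\delta$ which cross all members of $K$. Then
$q(X)=q(Y)+\sum_K w(K)$. The weight of an edge or a colour is that of the corresponding
singleton. Since $vab$ is rainbow, $w(ab)=0$. We claim:
\begin{quote}
$(*)$ If $ax$ and $bx$ differ in colour and $w(ax)=2$, then $vx$ has colour $\gamma$ and
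$w(bx)=0$.
\end{quote}
Indeed $ax$ crosses $\gamma$, so $vax$ is not rainbow, and $vx$ has either colour
$\gamma$ or the colour of $ax$. In both cases $vbx$ is rainbow, so $vx$ does not cross
$\delta$, whereas $ax$ does. Hence $vx$ has colour $\gamma$, and the rainbow triangle
$vbx$ gives $w(bx)=0$. The claim also holds with $y$ in place of $x$, and with
$(a,\gamma)$ and $(b,\delta)$ exchanged.

Suppose $q(Y)=9$, so that $Y$ has six colours. By $(*)$ the sums $w(ax)+w(bx)$ and
$w(ay)+w(by)$ are each at most $2$. The empty clique and $xy$ each contribute at most
$2$. The only other cliques which can have positive weight are $\{ax,by\}$ and
$\{bx,ay\}$, and together they contribute at most $w(ax)+w(bx)\le2$. So $q(X)\le9+10$.

Suppose $q(Y)\le8$, and let $Z$ be the set of colours of weight $2$. By $(*)$ it consists
of at most one colour from $\{ax,bx\}$, at most one from $\{ay,by\}$, and possibly that
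of $xy$. If $|Z|=3$ then $Z$ is the set of colours of a rainbow triangle. For otherwise,
up to symmetry, it comes from $ax$, $by$ and $xy$, where $ax,bx$ differ in colour and so
do $ay,by$. Then $(*)$ gives $vx$ colour $\gamma$ and $vy$ colour $\delta$, so $w(xy)=0$,
a contradiction. Whether $|Z|=3$ or $|Z|\le2$, at most four cliques have weight $2$. At
least one has weight $0$, so $q(X)\le2q(Y)+4-1\le19$.

\medskip\noindent
\emph{Case 2: every vertex has at least three private colours.}
Call a colour \emph{repeated} if it has more than one edge. A repeated colour meeting $v$
either is not private to $v$ or uses at least two of the four edges at $v$. So no vertex
meets two repeated colours. Each repeated colour meets at least three of the five
vertices, so there is only one, say $\gamma$. By hypothesis it contains two adjacent
edges $ab$ and $ac$. Since $a$ has three private colours, $\gamma$ is private to $a$ and
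has no third edge.

There are thus nine colours, and every triangle except $abc$ is rainbow. Let $x,y$ be the
other two vertices. The colour $\gamma$ can cross only $bc$ and $xy$, and edges of other
colours can cross each other only if they are disjoint. So the only possible clique with
more than two members is $\{\gamma,bc,xy\}$.

We count the crossing pairs. The triangle $abc$ gives at most one. Each of $abcx$ and
$abcy$ gives at most one more, namely $\{bc,ax\}$ and $\{bc,ay\}$. By Lemma \ref{rich},
each of $abxy$, $acxy$ and $bcxy$ gives at most two. This makes at most nine. If
$\{\gamma,bc,xy\}$ is a clique then $\{\gamma,xy\}$ has been counted in both $abxy$ and
$acxy$, and there are at most eight. In either case $q(X)\le1+9+9$.
\end{proof}

\subsection{Degrees 6 and 7}
Lemma \ref{pajor} holds in every degree, but from $n=6$ onwards three disjoint edges can
cross pairwise, and we have no sufficiently sharp count of such cliques. There is also
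little room for estimates, since the enumeration in \cite{ALLMR} contains MCDs of sizes
$44$ and $98$, against the maxima $45$ and $100$.

\begin{question}
Can the maximum CDs of degree $6$ and $7$ be determined by a short count of cliques?
\end{question}

\end{document}
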